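# A SHORT PROOF OF THE TAIL BOUNDS FOR THE UNIVERSAL ADAPTIVE ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Ostrovsky–Sirota tail bounds for an adaptive trigonometric estimator of a regression function, a probability density and a Gaussian spectral density. One concentration lemma, proved by a union bound, replaces the entropy, cumulant and stochastic integral estimates. The resulting bounds are stronger and need no curvature condition. The original statements require a few corrections, which we show to be necessary.

## 1. Introduction.

An adaptive estimator has to choose its smoothing parameter from the data. A very simple rule cuts the empirical Fourier series at the index $N$ for which the next $N$ coefficients have the least energy. Building on (Bobrov and Ostrovsky, 1997), the paper (Ostrovsky and Sirota, 2004), cited below as OS, bounds the tail of the resulting error in three classical problems. Its main result consists of five bounds, Theorems R.1, R.2, R.3, D and S.

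The argument in OS controls the supremum of a normalized random field by entropy integrals. It also uses the Bernstein and Nikolsky inequalities, cumulants of quadratic forms, moments of degenerate $U$-statistics and multiple Itô–Wiener integrals. In (Ostrovsky and Zelikov, 2007), on Legendre series for regression and density, cumulants are replaced by martingale bounds and a law of the iterated logarithm. The idea of using martingales here is theirs.

The rule is a form of the quasi-optimality criterion. In (Bauer and Reiß, 2008) that criterion is analyzed for a Gaussian model with a Gaussian prior, by summing probabilities over the candidate cut-offs. A union bound whose tolerance grows with the dimension is also standard in model selection (Barron, Birgé and Massart, 1999).

**Our simplification is that the criterion need only be known up to a fixed small relative error. At that accuracy the failure probabilities are summable over $N$, even with four moments, so no maximal inequality is needed.** The rest of the proof is deterministic.

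The five bounds are false if read literally. We state the corrections in Sections 2 and 3, and justify them by examples at the end of Section 5.

## 2. Problem statement. Notation. Conditions.

Let $\varphi_1=1$, $\varphi_{2h}=\sqrt2\cos2\pi hx$ and $\varphi_{2h+1}=\sqrt2\sin2\pi hx$. Write
$$f=\sum_j c_j\varphi_j,\qquad \rho(N)=\sum_{j>N}c_j^2 .$$
We use $\|\cdot\|$ for the norm of $L_2[0,1]$, $|\cdot|$ for the Euclidean norm, and $\|\eta\|_p=(\mathbf E|\eta|^p)^{1/p}$.

**R. Regression.** We observe $y_i=f(x_i)+\xi_i$ at $x_i=i/n$, $1\le i\le n$. The errors are i.i.d. and centered, with variance $\sigma^2>0$. Put $\hat c_j=n^{-1}\sum_i y_i\varphi_j(x_i)$ and $\Delta=\sigma^2$. One of the following is assumed:

- $(Rk)$: $\mu_{2k}=\mathbf E\xi_1^{2k}<\infty$ for an integer $k\ge2$;
- $(Rq)$: $\mathbf P(|\xi_1|>x)\le\exp(-(x/Q)^q)$ for all $x>0$, where $q,Q>0$.

**D. Density.** The $\xi_i$ are i.i.d. with bounded density $f$ on $[0,1]$. Put $\hat c_j=n^{-1}\sum_i\varphi_j(\xi_i)$ and $\Delta=1$.

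**S. Spectral density.** The $\xi_i$ form a centered stationary Gaussian sequence with bounded spectral density $f(x)=f(1-x)$ and covariances $r_h=\int_0^1f(x)\cos2\pi hx\,dx$. Put
$$\hat r_h=\frac1{n-h}\sum_{i=1}^{n-h}\xi_i\xi_{i+h},\qquad \hat c_1=\hat r_0,\quad \hat c_{2h}=\sqrt2\,\hat r_h,\quad \hat c_{2h+1}=0,$$
and $\Delta=\|f\|^2=\sum_{h\in\mathbb Z}r_h^2$. This is formula (5) of OS, indexed and normalized so as to be unbiased.

Throughout, $n\ge3$ and $N$ ranges over the integers in $[1,n/3]$. With $\bar c_j=\mathbf E\hat c_j$, set
$$B(n,N)=\sum_{N<j\le2N}\bar c_j^2+\frac{\Delta N}n,\qquad A(n,N)=\rho(N)+\frac{\Delta N}n,\qquad \tau(N)=\sum_{N<j\le2N}\hat c_j^2 .$$
Their minima over $N$ are $B(n)$, $A(n)$ and $\tau^*$. Let $N^0$ minimize $B(n,\cdot)$ and let $\hat N$ minimize $\tau$. The estimator is $\hat f=\sum_{j\le\hat N}\hat c_j\varphi_j$. Its loss is $\|\hat f-f\|^2=L(\hat N)$, where
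$$L(N)=\sum_{j\le N}(\hat c_j-c_j)^2+\rho(N).$$

We assume:

- $(\gamma1)$: $\gamma=\limsup_{N\to\infty}\rho(2N)/\rho(N)<1$, and $\gamma<1/2$ in problem R;
- $(\gamma2)$: $\rho(2N)<\rho(N)$ for every $N\ge1$.

Then $\bar\gamma=\sup_N\rho(2N)/\rho(N)<1$. In problem R we have $\rho(N)\le CN^{-1-\delta}$ for some $\delta>0$. So the Fourier series converges absolutely, and we identify $f$ with its sum.

Condition $(\gamma1)$ is that of OS. Condition $(\gamma2)$ is not listed there, but it is equivalent to the uniform relation $A(n,N)\asymp B(n,N)$ on which OS relies. Example 1 shows that it cannot be dropped. A bound on $\sup\rho(2N)/\rho(N)$ appears in (Formica, Ostrovsky and Sirota, 2024); compare also the polished tail condition of (Szabó, van der Vaart and van Zanten, 2015).

OS also imposes a curvature condition, which our tail bounds do not need:

- $(v)$: $B(n,N)-B(n)\ge c\,(v-1)^2v^{-1}B(n)$ whenever $v\ge1$ and either $N\ge vN^0$ or $N\le N^0/v$.

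Positive constants $C,c$ may depend on $f$ and on the law of the errors. They do not depend on $n,N,u,t$. Dependence on $\varepsilon$ is shown by a subscript.

## 3. Formulation of the main results.

Put $\mathbf P_f(u)=\mathbf P(\|\hat f-f\|^2>uB(n))$ and
$$\psi(t)=\begin{cases}t^{-k/2}&\text{under }(Rk),\\ \exp(-t^{q/(2q+4)})&\text{under }(Rq),\\ \exp(-\sqrt t)&\text{in problems D and S.}\end{cases}$$

**Theorem 1.** *There is a number $\Gamma\in[1,1/(1-\gamma)]$, strictly less than $1/(1-\gamma)$ if $\gamma>0$, with the following property. For every $u_0>\Gamma$ there is $c>0$ such that*
$$\mathbf P_f(u)\le2\,\psi(c\,uN^0)\qquad\text{for all }n\ge3,\ u\ge u_0 .$$

Since $N^0\to\infty$ and $B(n)\to0$, this is stronger than the five bounds of OS, which we now state.

**Corollary.**

**R.1.** *If $\mu_4<\infty$ and $n$ is large, then $\mathbf P_f(u)\le C_1\mu_4u^{-1}\log^2(C_2u)$ for all $u>e/C_2$. Here $C_1\approx7.22$ and $C_2\approx0.198$ are the constants of OS.*

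**R.2.** *Under $(Rk)$, if $\sigma\ge1$ and $n$ is large, then $\mathbf P_f(u)\le2^{2k}k^k\mu_{2k}u^{-k/2}$ for all $u>0$.*

**R.3.** *Under $(Rq)$ with $Q\ge1$, for $u>u_*=2Q/(1-\gamma)$,*
$$\mathbf P_f(u)\le5\exp\Big[-c\,\frac{\big(N^0(u-u_*)/Q\big)^{q/(2q+4)}}{|\log B(n)|}\Big].$$

**D, S.** *If $\gamma>0$, then for $u\ge u_*=1/(1-\gamma)$,*
$$\mathbf P_f(u)\le5\exp\Big[-c\,\frac{\sqrt{(u-u_*)N^0}}{|\log B(n)|}\Big].$$
*If $\gamma=0$, the same holds for $u\ge1+\delta$, for every $\delta>0$, with $c$ depending on $\delta$.*

The last two displays hold for every $n$ with $B(n)\ne1$. The statements differ from the printed ones in the following ways, besides $(\gamma2)$.

- For $\gamma=0$, the bounds D and S are false uniformly down to $u=1$ (Example 2).
- The numerical constants of R.1 and R.2 require large $n$. The normalizations $\sigma\ge1$ and $Q\ge1$ fix the unit of measurement (Example 3).
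- An opening bracket is missing in the printed R.3. We place it as the proof in OS does; the other reading is false (Example 3).

The same argument gives almost sure convergence.

**Theorem 2.** *Suppose that $\sum_n\psi(c\,nA(n))<\infty$ for every $c>0$. Then, with probability one,*
$$\tau^*/B(n)\to1,\qquad \limsup\|\hat f-f\|^2/B(n)\le\Gamma .$$
*If $(v)$ holds for each fixed $v>1$ and all large $n$, then also $\hat N/N^0\to1$ with probability one.*

## 4. Auxiliary results.

We use three standard inequalities. In the first two, $d_1,\dots,d_n$ are real martingale differences.

**(Rio, 2009, Theorem 2.1.)** For $p\ge2$,
$$\Big\|\sum d_i\Big\|_p^2\le(p-1)\sum\|d_i\|_p^2. \tag{1}$$

**(Freedman, 1975, Theorem 1.6.)** If $|d_i|\le b$ and $\sum\mathbf E(d_i^2\mid\mathcal F_{i-1})\le V$ almost surely, then for $x>0$,
$$\mathbf P\Big(\Big|\sum d_i\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2(V+bx)}\Big). \tag{2}$$

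**(Pisier, 1986, Theorem 2.2.)** If $g$ is a standard Gaussian vector, $F$ is a polynomial and $p\ge2$, then, with an absolute constant $C$,
$$\|F(g)-\mathbf EF(g)\|_p\le C\sqrt p\,\big\|\,|\nabla F(g)|\,\big\|_p. \tag{3}$$

## 5. Proofs.

Write $\mathcal E(N)=B(n,N)-B(n)\ge0$.

**Lemma 1.** *As $n\to\infty$:*

*(i) $n\sum_{j\le2n/3}(\bar c_j-c_j)^2\to0$;*

*(ii) $B(n)\to0$, and $N^0\asymp nB(n)\asymp nA(n)\to\infty$;*

*(iii) for some $\Gamma$ as in Theorem 1, uniformly in $N$,*
$$A(n,N)\le(\Gamma+o(1))B(n)+C\mathcal E(N),\qquad (N/n)^2\le o(B(n))+C\mathcal E(N).$$

**Proof.** In D and S we have $\bar c_j=c_j$. In R, put $J=[2n/3]$. The functions $\varphi_1,\dots,\varphi_J$ are orthonormal for the norm $\|h\|_d^2=n^{-1}\sum_i h(x_i)^2$. Let $f_l=\sum_{2^lJ<j\le2^{l+1}J}c_j\varphi_j$. At most $3\cdot2^l$ of its frequencies lie in any one residue class modulo $n$, so Cauchy–Schwarz gives $\|f_l\|_d^2\le3\cdot2^l\rho(2^lJ)$. By Bessel's inequality,
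$$\Big(\sum_{j\le J}(\bar c_j-c_j)^2\Big)^{1/2}\le\sum_{l\ge0}\|f_l\|_d\le Cn^{-(1+\delta)/2}.$$
This proves (i).

By (i) and the triangle inequality, uniformly in $N$,
$$B(n,N)=(1+o(1))\big(\rho(N)-\rho(2N)+\Delta N/n\big). \tag{4}$$
Hence $B(n,N)/2\le A(n,N)\le KB(n,N)$ for large $n$, where $K=2/(1-\bar\gamma)$. Taking $N=[\sqrt n]$ shows that $B(n)\to0$. Also $nA(n)\ge\min(n\rho(m),\Delta m)$ for every $m$, so $nB(n)\to\infty$.

If $B(n,N)>2B(n)$, then $B(n,N)\le2\mathcal E(N)$, and (iii) follows.

Suppose that $B(n,N)\le2B(n)$. Then $(N/n)^2\le CB(n)^2$ and $\rho(N)\le2KB(n)$. Fix $l$ with $8K\bar\gamma^l\le1$. If $2^lN\le n/3$, then
$$B(n)\le2A(n,2^lN)\le\tfrac12B(n)+2^{l+1}\Delta N/n .$$
Thus $\Delta N/n\ge\theta B(n)$ with $\theta=2^{-l-2}$. If $2^lN>n/3$, the same holds for large $n$ because $B(n)\to0$. Taking $N=N^0$ completes (ii).

These $N$ therefore tend to infinity uniformly, so $\rho(2N)\le(\gamma+o(1))\rho(N)$. Now (4) gives
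$$(1-\gamma)A(n,N)\le B(n,N)-\gamma\Delta N/n+o(B(n))\le(1-\gamma\theta+o(1))B(n)+\mathcal E(N).$$
Take $\Gamma=(1-\gamma\theta)/(1-\gamma)$. ∎

Let $I$ be either of the integer intervals $(0,N]$ and $(N,2N]$, and put $Z_I=\sqrt n\,(\hat c_j-\bar c_j)_{j\in I}$. Pairing cosines with sines gives
$$\Big|\sum_{j\in I}\varphi_j(x)^2-N\Big|\le2 . \tag{5}$$

**Lemma 2.** *For every $\varepsilon>0$,*
$$-\varepsilon N-C_\varepsilon\le\mathbf E|Z_I|^2-\Delta N\le\varepsilon N+C_\varepsilon+CN^2/n .$$

**Proof.** In R the mean equals $\sigma^2N$. In D it is $N+O(1)$, by (5). In S, the formula for Gaussian fourth moments gives, for $1\le h\le N$,
$$n\operatorname{Var}\hat c_{2h}=\frac{2n}{n-h}\sum_{|l|<n-h}\Big(1-\frac{|l|}{n-h}\Big)\big(r_l^2+r_{l+h}r_{l-h}\big). \tag{6}$$
Since $r\in\ell_2$, the sum is at most $2\Delta$, and it tends to $\Delta$ as $h\to\infty$, uniformly in $n\ge3h$. The factor in front lies in $[2,\,2+3N/n]$. Finally, $I$ contains $N/2+O(1)$ even indices, and $n\operatorname{Var}\hat c_1\le2\Delta$. ∎

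The next lemma is the only probabilistic step.

**Lemma 3.** *For each $N$ choose one of the two intervals $I$ and a nonrandom vector $a_N\in\mathbb R^I$. Put $T_N=|a_N+Z_I|^2$. For $0<\varepsilon<1$ and $t\ge1$,*
$$\mathbf P\big(\exists N:\ |T_N-\mathbf ET_N|>\varepsilon(t+N+|a_N|^2)\big)\le C_\varepsilon\psi(c_\varepsilon t).$$

**Proof.** By enlarging $C_\varepsilon$, we may assume that $t$ is large in terms of $\varepsilon$. Fix $N$, drop it from the notation, and put $s=t+N+|a|^2$. Lemma 2 gives $\mathbf ET\le Cs$.

In R and D we have $Z_I=\sum_iX_i$, with independent centered vectors $X_i$. Put
$$Y_i=a+X_1+\dots+X_i,\qquad M_i=\sum_{l\le i}\langle Y_{l-1},X_l\rangle,\qquad H=\sum_{i\le n}\big(|X_i|^2-\mathbf E|X_i|^2\big).$$
Then $M_i$ is a martingale, and
$$|Y_i|^2=|a|^2+2M_i+\sum_{l\le i}|X_l|^2,\qquad T-\mathbf ET=2M_n+H. \tag{7}$$

**Problem R.** Here $X_i=\xi_iw_i$ with $w_i=n^{-1/2}(\varphi_j(x_i))_{j\in I}$. Discrete orthonormality gives $\sum_i\langle z,w_i\rangle^2=|z|^2$ for every $z$, and $\sum_i|w_i|^2=N$. By (1),
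$$\|\langle Y_{i-1},w_i\rangle\|_p^2\le2\langle a,w_i\rangle^2+2p\|\xi_1\|_p^2|w_i|^2 .$$
Since $\xi_i$ is independent of $Y_{i-1}$, a second use of (1) gives
$$\|M_n\|_p\le Cp\,\|\xi_1\|_p^2\sqrt s . \tag{8}$$

The term $H$ is controlled for all $N$ by the single variable $W=\sum_i(\xi_i^2-\sigma^2)$. Indeed, (5) and (1) give
$$|H|\le3N|W|/n+4\sigma^2,\qquad \|W\|_p\le2\sqrt{pn}\,\|\xi_1\|_{2p}^2 . \tag{9}$$
If $|W|\le\varepsilon(n+t)/12$, then $|H|\le\varepsilon s/2$ for every $N$. So the probability in the lemma is at most
$$\mathbf P\big(|W|>\varepsilon(n+t)/12\big)+\sum_N\mathbf P\big(|M_n|>\varepsilon s/4\big).$$

Under $(Rk)$, apply Markov's inequality with $p=k$ in (9) and $p=2k$ in (8). As $k\ge2$, the total is at most
$$C_\varepsilon t^{-k/2}+C_\varepsilon\sum_N(t+N)^{-k}\le C_\varepsilon t^{-k/2}.$$

Under $(Rq)$ we have $\|\xi_1\|_p\le Cp^{1/q}$. Put $\alpha=q/(2q+4)$, and take $p=c_\varepsilon(n+t)^\alpha$ in (9) and $p=c_\varepsilon s^\alpha$ in (8). Markov's inequality bounds each probability by $e^{-p}$. It remains to note that
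$$\sum_{N\ge1}e^{-c_\varepsilon(t+N)^\alpha}\le C_\varepsilon e^{-c_\varepsilon t^\alpha/2}. \tag{10}$$

In D and S we shall prove that
$$\mathbf P(|T-\mathbf ET|>\varepsilon s)\le2e^{-c\varepsilon\sqrt s}\qquad\text{whenever }\varepsilon\sqrt s\ge C\log s. \tag{11}$$
The lemma then follows from (10) with $\alpha=1/2$.

**Problem D.** Here $X_i=n^{-1/2}(\varphi_j(\xi_i)-c_j)_{j\in I}$. By (5), $n|X_i|^2=N+O(\sqrt N)$ surely. Hence $|X_i|\le C$, $\sum_i|X_i|^2\le Cs$ and $|H|\le C\sqrt N\le\varepsilon s/2$. Moreover, for every $z$,
$$\mathbf E\langle z,X_i\rangle^2\le\frac1n\int_0^1\Big(\sum_{j\in I}z_j\varphi_j\Big)^2f\le\frac{|z|^2\sup f}n .$$
Stop $M_i$ when $|M_i|$ first exceeds $\varepsilon s/4$. Before that time, (7) gives $|Y_i|^2\le Cs$. So the stopped martingale satisfies the hypotheses of (2) with $b=C\sqrt s$ and $V=Cs$. Taking $x=\varepsilon s/4$ gives (11).

**Problem S.** Extend $\xi=(\xi_1,\dots,\xi_n)$ by zero to $\mathbb Z$. Then $\partial\hat r_h/\partial\xi_i=(\xi_{i+h}+\xi_{i-h})/(n-h)$. Hence
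$$\partial T/\partial\xi_i=n^{-1/2}(b*\xi)_i,$$
where the random sequence $b$ is supported in $[-N,N]$ and satisfies $|b|^2\le CT$.

Cut $\xi$ into at most $2n/N$ pieces $\xi^{(l)}$, supported in $((l-1)N,lN]$. Put
$$U_l=\max_{\omega^{3N}=1}\Big|\sum_i\xi^{(l)}_i\omega^i\Big|,\qquad G=\frac1n\sum_lU_l^2 .$$
The convolution $b*\xi^{(l)}$ is supported in $((l-2)N,(l+1)N]$. Parseval's identity on $\mathbb Z/3N\mathbb Z$ therefore gives $|b*\xi^{(l)}|\le|b|U_l$. Each integer lies in at most three of these supports, so $|\nabla_\xi T|^2\le CTG$.

The covariance matrix $\Sigma$ of $\xi$ has operator norm at most $\sup f$. So the real and imaginary parts of each sum in $U_l$ are centered Gaussian with variance at most $CN$. For $p\ge\max(2,\log s)$ it follows that
$$\|U_l^2\|_p\le C(3N)^{1/p}pN\le CpN,\qquad \|G\|_p\le Cp .$$
Write $\xi=\Sigma^{1/2}g$ and $x=\|T-\mathbf ET\|_p$. By (3) and Cauchy–Schwarz,
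$$x\le C\sqrt p\,\|T\|_p^{1/2}\|G\|_p^{1/2}\le Cp\sqrt{s+x}.$$
Thus $x\le C(p\sqrt s+p^2)$. With $p=c\varepsilon\sqrt s$ and $c$ small, this gives $x\le\varepsilon s/e$. Markov's inequality now yields (11). ∎

**Proof of Theorem 1.** Fix a small $\varepsilon$, let $n\ge n_0(\varepsilon)$ and $u\ge1$, and put $t=u\,nB(n)$. We apply Lemma 3 twice:

- to $T_N=n\tau(N)$, with $I=(N,2N]$ and $a_N=\sqrt n\,(\bar c_j)_{j\in I}$;
- to $T_N=n(L(N)-\rho(N))$, with $I=(0,N]$ and $a_N=\sqrt n\,(\bar c_j-c_j)_{j\in I}$.

In both cases $N+|a_N|^2\le CnB(n,N)$. In the second, $|a_N|\le1$ by Lemma 1(i). The means are given by Lemma 2, whose term $C_\varepsilon$ is at most $\varepsilon t$ because $nB(n)\to\infty$.

So, outside an event of probability at most $C_\varepsilon\psi(c_\varepsilon uN^0)$, for all $N$,
$$\tau(N)-B(n,N)\ \text{ and }\ L(N)-A(n,N)\ \text{ lie in }\ \big[-R(N),\ R(N)+C(N/n)^2\big],$$
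where $R(N)=C\varepsilon\,(\mathcal E(N)+uB(n))$.

We have $\tau(\hat N)\le\tau(N^0)$ and $(N^0/n)^2=o(B(n))$. Therefore $\mathcal E(\hat N)\le R(\hat N)+C\varepsilon uB(n)$. For small $\varepsilon$ this gives
$$\mathcal E(\hat N)\le C\varepsilon uB(n),\qquad |\tau^*-B(n)|\le C\varepsilon uB(n). \tag{12}$$
Now Lemma 1(iii) gives the upper bound, and (4) the lower bound, in
$$(1-C\varepsilon u)B(n)\le\|\hat f-f\|^2\le(\Gamma+C\varepsilon u)B(n). \tag{13}$$
Choose $\varepsilon$ so that $C\varepsilon\le1-\Gamma/u_0$. Then the right side is at most $uB(n)$ for every $u\ge u_0$. Thus $\mathbf P_f(u)\le C\psi(cuN^0)$.

For each of the finitely many $n<n_0$, Lemma 3 gives $\max_NL(N)\le Ct$ outside an event of probability $C\psi(ct)$. So the same bound holds for these $n$ after changing the constants. Finally, $\min(1,C\psi(cx))\le2\psi(c'x)$ for a suitable $c'>0$. ∎

**Proof of the Corollary.** In problem R we have $\Gamma<2$. For $u\ge2$, Theorem 1 and $N^0\to\infty$ give $\mathbf P_f(u)\le o(1)\,u^{-k/2}$, uniformly in $u$. This proves R.1, and R.2 for $u\ge2$. For $u<2$ the right side of R.2 exceeds $1$, because $\mu_{2k}\ge1$.

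For the other bounds take $u_0=u_*$, or $u_0=1+\delta$ in D and S when $\gamma=0$. Since $B(n)\to0$, the nonzero values of $|\log B(n)|$ are bounded away from zero. ∎

**Proof of Theorem 2.** Take $u=1$ in (12) and (13), apply the Borel–Cantelli lemma, and let $\varepsilon\to0$ along a sequence. In particular $\mathcal E(\hat N)/B(n)\to0$, which under $(v)$ forces $\hat N/N^0\to1$. ∎

**Remark.** Theorem 2 contains the almost sure theorems of OS for $(Rq)$, D and S. For $(Rq)$ this is immediate. For D and S, the assumption in OS is that $\sum_n\exp(-\varepsilon nA(n)/|\log A(n)|)<\infty$ for all $\varepsilon>0$. It implies ours, because $|\log A(n)|\asymp\log n$ and
$$e^{-c\sqrt x}\le n^{-2}+e^{-c^2x/(2\log n)}.$$
Under $(Rk)$ our assumption is $\sum_n(nA(n))^{-k/2}<\infty$. The series printed in OS has an extra factor $A(n)^{2\kappa}$, where $\kappa=\log_2(1/\gamma)$, whereas its Lemma 6 leads to $A(n)^{-2\kappa}$. We recover the latter version and do not claim the printed one.

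The proofs are complete. The following examples show why the statements had to be corrected.

**Example 1 (an empty block).** Let $f=1+\frac1{10}\sum_{h\ge2}h^{-2}\varphi_{2h}$, which is admissible in all three problems. Here $\gamma=1/8$ but $c_2=0$. For large $n$ we have $N^0=1$ and $nB(n)\sim\Delta$, and $(v)$ holds.

With $m=[n^{1/4}]$, every $N$ satisfies
$$L(N)\ge\min\Big(\rho(m),\ \sum_{j\le m}(\hat c_j-c_j)^2\Big).$$
Lemmas 1(i), 2 and 3 do not use $(\gamma2)$. They give $\mathbf P_f(cn^{1/4})\to1$, while each of the five bounds tends to zero.

**Example 2 ($\gamma=0$ in D and S).** Let $f=1+\sum_{l\ge1}\sqrt{d_l}\,\varphi_{2^l}$ with $d_l=1/(100\,l!)$. Then $\gamma=0$ and $(\gamma2)$ holds. Put $m=2^l$ and $n=\lceil\Delta m/(2d_{l+1})\rceil$, and let $l\to\infty$.

For $2^{i-1}\le N<2^i$ we have $nB(n,N)=nd_i+\Delta N$. Hence $N^0=m$ and $nB(n)=\frac32\Delta m+O(1)$. Condition $(v)$ holds at these $n$, with a constant independent of $l$.

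Write $S(N)=|Z_{(0,N]}|^2$. Then $\mathbf ES(N)\ge\Delta N-C$. In problem S this follows from (6), since $\sum|r_h|$ and $\sum|h|r_h^2$ are finite. By (11) with $\varepsilon=l^{-2}$, with probability tending to one,
$$S(m)\ge\Delta m-Cm/l^2,\qquad S(2m)\ge2\Delta m-Cm/l^2 .$$
Separate the cases $N<m$, $m\le N<2m$ and $N\ge2m$. For large $l$ we get, for every $N$,
$$nL(N)\ge\min\big\{nd_l,\ S(m)+nd_{l+1}+nd_{l+2},\ S(2m)\big\}>\Big(1+\frac1{4l}\Big)nB(n).$$
So $\mathbf P_f(1+1/(4l))\to1$. The printed bound tends to zero, since $|\log B(n)|=O(l\log l)$.

Requiring $(v)$ for all $n$ and $v$ at once would make the hypotheses in D and S contradictory. Indeed, there are infinitely many $n$ with $N'=N^0(n+1)>N=N^0(n)$, and then $\mathcal E(N')\le\Delta(N'-N)/n^2$. Condition $(v)$ with $v=N'/N$ would force $N'\ge cn$, contrary to Lemma 1(ii).

**Example 3 (regression).**

(a) Fix $n$ and add $\lambda\sin2\pi nx$ to $f$. The data, $B(n)$ and $\gamma$ do not change, but the loss tends to infinity with $\lambda$. So the constants must depend on $f$, and fixed numerical constants require $n\ge n_0(f)$.

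(b) Multiplying $f$ and the errors by a small number leaves $\mathbf P_f$ unchanged, and makes $\mu_{2k}$ and $Q$ arbitrarily small. But $\mathbf P_f(1/2)\to1$ by (13). So R.2 and R.3 need a normalization of scale.

(c) Take symmetric errors with $\mathbf P(|\xi_1|>x)=e^{-x^q}$, where $q<1/3$. Let $\rho(N)=N^{-2}$, so that $N^0\asymp n^{1/3}$. By symmetry, $\mathbf P(|\hat c_1-c_1|>1)\ge\frac14e^{-n^q}$. Hence $\mathbf P_f(u)\ge\frac14e^{-n^q}$ for fixed $u$ and large $n$. With $N^0$ outside the power, R.3 would give the incompatible bound $5\exp(-cn^{1/3}/\log n)$.

## 6. Adaptive confidence intervals.

Taking $u=1$ and a small $\varepsilon$ in (12) and (13) compares the loss with the observable quantity $\tau^*$.

**Theorem 3.** *For every $\lambda>\Gamma$ there is $c>0$ such that*
$$\mathbf P\big(\|\hat f-f\|^2>\lambda\tau^*\big)\le2\psi(cN^0).$$

In regression one may always take $\lambda=2$. So the ball with center $\hat f$ and radius $\sqrt{2\tau^*}$ covers each admissible $f$ with probability tending to one, and neither $\gamma$ nor $\sigma$ has to be estimated. In D and S any $\lambda>1/(1-\gamma)$ will do. The coverage is pointwise in $f$.
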